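\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\newcommand{\hyp}{\mathcal{H}}
\newcommand{\finalhyp}{\mathcal{H}_{\mathrm{final}}}
\newcommand{\mdp}{\mathcal{M}}
\newcommand{\sample}{\mathcal{X}}
\newcommand{\epsmin}{\varepsilon_{\min}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Exact Recovery of Temporal Causes in Reinforcement Learning via Disjoint Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Recovery of Temporal Causes via Disjoint Events}
\institute{}
\maketitle

\begin{abstract}
We study an agent whose environment switches its dynamics for good once a hidden temporal pattern has occurred.
Corazza et al.\ proved that their algorithm TCIRL almost surely recovers an automaton for this pattern, and hence learns an optimal policy.
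We give a simpler proof of recovery under the same assumptions.
It rests on one observation: a given history can expose an error in at most one episode, so the events that it does so are disjoint.
Adding up their probabilities replaces both the separate stabilization argument and the conditional Borel--Cantelli lemma.
It also bounds the expected number of episodes before recovery.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Reinforcement learning (RL) needs memory when the outcome of an action depends on events that the current state does not record.
A finite automaton can supply this memory, and an agent that is not given the automaton has to infer it from its own episodes.
Corazza et al.~\cite{tcirl} consider environments with two phases, in which a hidden pattern of events causes an irreversible switch from the first phase to the second.
Their algorithm, Temporal-Causal Inference for Reinforcement Learning (TCIRL), represents its guess of the cause by a deterministic finite automaton (DFA).
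It revises this hypothesis when it is contradicted by a \emph{marker}, an observation that is possible in only one of the phases.
Their main theorem says that the hypothesis almost surely settles on a correct DFA~\cite[Theorem~1]{tcirl}, and they deduce convergence to an optimal policy~\cite[Theorem~2]{tcirl}.

Their genetic therapy example shows the idea of our proof.
There, a certain sequence of gene modifications makes spontaneous recovery possible.
Fix a history that performs these modifications and then observes a recovery.
It refutes every hypothesis that overlooks the switch along it.
While the agent holds such a hypothesis, each episode follows this history with probability at least some $p>0$.
When that happens, TCIRL stores the episode and never repeats this error.
The error therefore lasts for at most $1/p$ episodes in expectation, however often the hypothesis changes in the meantime.
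Finitely many histories cover all errors, so a sum over them proves the theorem.

This paper contains three results:
\begin{enumerate}
\item An elementary proof of exact recovery, which adds an explicit bound on the expected number of episodes with a wrong hypothesis (Theorem~\ref{thm:recovery}).
\item A derivation of policy convergence in which one telescoping sum replaces the lifting and coupling of policies (Theorem~\ref{thm:policy}).
      Like the original, it uses the classical convergence theorem for Q-learning.
\item An extension of recovery to exploration rates that tend to zero (Proposition~\ref{prop:decay}).
\end{enumerate}
We take the model and the algorithm from~\cite{tcirl}, but assume none of its results.

\section{Related Work}
\label{sec:related}

We first describe the existing proof and its predecessors, and then the older ideas on which ours draws.

\subsection{Convergence of Automata Learning During RL}

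The only earlier proof of the theorem that we know is that of Corazza et al.~\cite{tcirl}, and it has three parts.
The hypotheses stabilize, because they belong to a finite class and a discarded one cannot return.
Every short attainable label sequence appears infinitely often, by the conditional Borel--Cantelli lemma.
Finally, these two facts are incompatible with a wrong limit.
The plan follows the analysis of joint inference of reward machines and policies by Xu et al.~\cite{jirp}, and Furelos-Blanco et al.~\cite[Theorem~7.1]{isa} also obtain stabilization from a finite class.

We replace all three parts by Inequality~\eqref{eq:key}.
We retain two deterministic observations of Corazza et al., and prove both below: hypotheses are never larger than the cause DFA, and a wrong hypothesis has an attainable counterexample.

\subsection{Waiting Times and Value Identities}

Charging the time spent with a bad hypothesis to the mistakes that end it is a familiar idea in learning theory.
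It underlies the conversions of query learners and on-line learners into learners from random examples by Angluin~\cite{angluin} and Littlestone~\cite{littlestone}.
Rossmanith and Zeugmann~\cite{rossmanith} analyze learning in the limit through its expected convergence time.
These works draw independent examples from a fixed distribution.
We apply the same idea to one history at a time, which requires only a lower bound on its conditional probability.
The telescoping sum in the proof of Theorem~\ref{thm:policy} is standard in dynamic programming and is a case of the performance difference lemma of Kakade and Langford~\cite{kakade}.

\section{Preliminaries}
\label{sec:preliminaries}

This section recalls the environments of~\cite{tcirl} and the automata that track their phase.

\begin{definition}[Labeled NMDP]
A labeled non-Markovian decision process (NMDP) consists of finite sets $S$, $A$ and $\mathsf{AP}$ of states, actions and propositions, an initial distribution $\mu$, a discount factor $\gamma\in[0,1)$, and a law $P(\cdot\mid\xi,a)$ of the next state for each history $\xi=s_0,a_0,\ldots,s_j$ and action $a$.
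Each transition $(s,a,s')$ carries a reward $R(s,a,s')\in\mathbb{R}$ and a label $L(s,a,s')\in\Sigma=2^{\mathsf{AP}}$.
\end{definition}

The history $\xi$ above has $j$ steps.
We write $\xi_t$ for its first $t$ steps and $L(\xi)\in\Sigma^j$ for its sequence of labels.
We call $\xi$ \emph{attainable} if $\mu(s_0)\prod_{t<j}P(s_{t+1}\mid\xi_t,a_t)>0$.
The attainable words are the label sequences of attainable histories.
Every word counts as a prefix and as an extension of itself.

\begin{assumption}[Two Phases]
\label{asm:phases}
There are Markov kernels $P_1,P_2$ and a regular language $C\subseteq\Sigma^*$, closed under extension, with the following property.
For every history $\xi$ with last state $s$ and every action $a$, the law $P(\cdot\mid\xi,a)$ is $P_2(\cdot\mid s,a)$ if $L(\xi)\in C$, and $P_1(\cdot\mid s,a)$ if $L(\xi)\notin C$.
\end{assumption}

In~\cite{tcirl}, the cause language $C$ is the set of words that satisfy an $\mathrm{LTL}_f$ formula~$\varphi_c$.
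Such a set is regular~\cite{ltlf}, so Assumption~\ref{asm:phases} includes that case.

A state is \emph{terminal} if, under both kernels and every action, it returns to itself with probability $1$, reward $0$ and label $\emptyset$.
A history is \emph{unterminated} if its last state is not terminal.

\begin{definition}[Correct DFA]
A DFA $\hyp=(Q,q_I,\Sigma,\delta,F)$ is successor-closed if no transition leaves its accepting set $F$.
It is correct if, for every unterminated attainable history $\xi$, it accepts $L(\xi)$ exactly when $L(\xi)\in C$.
Otherwise it is wrong.
\end{definition}

A successor-closed DFA that accepts a word accepts all its extensions.
The minimal DFA of $C$, which we call the \emph{cause DFA}, is successor-closed because $C$ is closed under extension.
Let $n$ be its number of states.

\section{Method}
\label{sec:method}

We begin with the markers and the algorithm.
We then characterize wrong hypotheses by the histories that refute them, and prove the two guarantees.

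\subsection{Marker Assumption}

The agent is given two propositions $x_r,x_a\in\mathsf{AP}$, which signal the first and the second phase, respectively.

\begin{assumption}[Markers]
\label{asm:markers}
The markers $x_r$ and $x_a$ satisfy two conditions.
\begin{enumerate}
\item \textbf{Soundness.}
      For every attainable word $u\sigma$ with $\sigma\in\Sigma$, $x_r\in\sigma$ implies $u\notin C$, and $x_a\in\sigma$ implies $u\in C$.
\item \textbf{Completeness.}
      Suppose $u$ is the label sequence of an unterminated attainable history.
      If $u\notin C$, there is an attainable $v\sigma$ such that $v$ extends $u$ and $x_r\in\sigma$.
      If $u\in C$, there is an attainable $v\sigma$ such that $v$ is a prefix of $u$ and $x_a\in\sigma$.
\end{enumerate}
\end{assumption}

A word is a \emph{counterexample} to $\hyp$ if it has a prefix $u\sigma$ such that
\begin{equation}
\label{eq:conflict}
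(x_r\in\sigma \text{ and } \hyp \text{ accepts } u)
\quad\text{or}\quad
(x_a\in\sigma \text{ and } \hyp \text{ rejects } u).
\end{equation}
A DFA is \emph{consistent} with a set of words if none of them is a counterexample to it.

\subsection{Training Procedure}
\label{sec:training}

TCIRL plays episodes $k=1,2,\ldots$ and uses a hypothesis $\hyp_k$ in episode $k$.
It starts with an empty sample $\sample$ and the one-state DFA $\hyp_1$ that accepts nothing.
An episode starts in $s_0\sim\mu$ and stops at a terminal state or at the episode limit.
The agent runs $\hyp_k$ on the labels and acts $\varepsilon$-greedily with respect to a table $\hat Q(z,a)$, where $z=(s,q)$ pairs the current states of the NMDP and of $\hyp_k$.
In particular, it chooses each action with probability at least $\varepsilon/|A|$.
After a step from $z$ to $z'$ with action $a$ and reward $r$, it sets
\begin{equation}
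\label{eq:update}
\hat Q(z,a)\gets(1-\alpha)\,\hat Q(z,a)+\alpha\bigl(r+\gamma\max_{a'}\hat Q(z',a')\bigr),
\end{equation}
where $\alpha$ is the current learning rate and entries at terminal states are read as $0$.

If the label sequence of episode $k$ is not a counterexample to $\hyp_k$, then $\hyp_{k+1}=\hyp_k$.
Otherwise a \emph{re-inference} takes place: the sequence is added to $\sample$, and $\hyp_{k+1}$ is a smallest successor-closed DFA consistent with $\sample$.
TCIRL finds this DFA with a SAT solver and initializes its table from the old one.
Our proofs allow any smallest DFA and any initialization.

By soundness, the cause DFA is always consistent with $\sample$.
So every re-inference succeeds, and every $\hyp_k$ has at most $n$ states.

\subsection{Witnesses}
\label{sec:witnesses}

A \emph{witness} is an attainable history whose last label contains a marker.
Only its last state can be terminal, since all labels after termination are empty.
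A witness with label sequence $u\sigma$ \emph{refutes} $\hyp$ if~\eqref{eq:conflict} holds.
Thus an attainable history yields a counterexample to $\hyp$ exactly when it begins with a witness that refutes~$\hyp$.

\begin{lemma}[Refutation]
\label{lem:refutation}
Under Assumptions~\ref{asm:phases} and~\ref{asm:markers}, a successor-closed DFA $\hyp$ is wrong if and only if some witness refutes it.
\end{lemma}

\begin{proof}
If a witness refutes $\hyp$, deleting its last step leaves an unterminated attainable history, whose label sequence $\hyp$ misclassifies by soundness.
Conversely, let $\hyp$ misclassify the label sequence $u$ of such a history, and take $v\sigma$ from completeness.
If $u\notin C$, then $\hyp$ accepts $u$ and hence its extension $v$, while $x_r\in\sigma$.
If $u\in C$, then $\hyp$ rejects $u$ and hence its prefix $v$, while $x_a\in\sigma$.
In both cases, an attainable history labeled $v\sigma$ refutes $\hyp$.
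\qed
\end{proof}

As in~\cite{tcirl}, let $m^*$ be the least number such that each of the finitely many wrong successor-closed DFAs with at most $n$ states has an attainable counterexample of length at most $m^*$.
Let $W$ be the finite set of witnesses with at most $m^*$ steps.
By this definition, every wrong $\hyp_k$ is refuted by a member of $W$.

\subsection{Theoretical Guarantees}
\label{sec:guarantees}

We can now prove exact recovery.
Given $\epsmin>0$ and a witness $\xi=s_0,a_0,\ldots,s_j$, put
\[
p(\xi)=\Bigl(\frac{\epsmin}{|A|}\Bigr)^{j}\mu(s_0)\prod_{t<j}P(s_{t+1}\mid\xi_t,a_t)>0.
\]

\begin{theorem}[Exact Recovery]
\label{thm:recovery}
Suppose that Assumptions~\ref{asm:phases} and~\ref{asm:markers} hold, that $\varepsilon\ge\epsmin>0$ at every step, and that the episode limit is at least $m^*$.
Then, almost surely, the hypotheses are eventually equal to a single correct DFA $\finalhyp$.
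Moreover, the number $\tau$ of episodes with a wrong hypothesis satisfies
\[
\Ex[\tau]\le\sum_{\xi\in W}\frac{1}{p(\xi)}.
\]
\end{theorem}

\begin{proof}
Fix $\xi\in W$, and let $E_k$ be the event that $\xi$ refutes $\hyp_k$ and episode $k$ begins with $\xi$.
If $E_k$ occurs, the label sequence of that episode is stored, so $\xi$ refutes no later hypothesis.
Hence $E_1,E_2,\ldots$ are pairwise disjoint.
Given everything before episode $k$, including $\hyp_k$, that episode begins with $\xi$ with probability at least $p(\xi)$, since neither termination nor the episode limit cuts $\xi$ short.
Therefore
\begin{equation}
\label{eq:key}
p(\xi)\sum_{k\ge1}\Pr(\xi\text{ refutes }\hyp_k)\;\le\;\sum_{k\ge1}\Pr(E_k)\;\le\;1.
\end{equation}
Every wrong $\hyp_k$ is refuted by some $\xi\in W$, so dividing by $p(\xi)$ and summing over $W$ gives the bound on $\Ex[\tau]=\sum_k\Pr(\hyp_k\text{ is wrong})$.
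Thus a correct hypothesis appears almost surely, and by Lemma~\ref{lem:refutation} it is never replaced.
\qed
\end{proof}

We turn to the policy.
The \emph{product MDP} $\mdp_{\hyp}$ starts in $(s_0,q_I)$ with $s_0\sim\mu$.
From $(s,q)$ under action $a$, it draws $s'$ from $P_2(\cdot\mid s,a)$ if $q\in F$ and from $P_1(\cdot\mid s,a)$ otherwise, pays $R(s,a,s')$, and moves to $(s',\delta(q,L(s,a,s')))$.
We keep only its reachable states, as no others can be explored, and call $(s,q)$ terminal if $s$ is.
Its optimal Q-function $Q^*$ is the unique solution of the Bellman equation
\begin{equation}
\label{eq:bellman}
Q^*(z,a)=\Ex\bigl[r+\gamma V^*(z')\mid z,a\bigr],
\qquad V^*(z)=\max_a Q^*(z,a).
\end{equation}
We use the classical theorem on Q-learning~\cite{watkins,tsitsiklis} in the following form (see also~\cite[Section~5.6]{ndp}).

\begin{fact}[Q-Learning]
\label{fact:qlearning}
In a finite MDP with discount factor $\gamma<1$, start from any table and apply~\eqref{eq:update} at pairs $(z_t,a_t)$ with rates $\alpha_t\in[0,1]$, for $t=0,1,\ldots$.
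The pair and the rate may depend on the past.
Given the past and these choices, let the successor be drawn from the transition law at $(z_t,a_t)$.
If almost surely every pair $(z,a)$ satisfies
\begin{equation}
\label{eq:rates}
\sum_{t:\,(z_t,a_t)=(z,a)}\alpha_t=\infty
\qquad\text{and}\qquad
\sum_{t:\,(z_t,a_t)=(z,a)}\alpha_t^2<\infty,
\end{equation}
then the table converges to $Q^*$ almost surely.
\end{fact}

Terminal entries that are held at $0$ are exempt from~\eqref{eq:rates}, because updating them would change nothing.
The next theorem spells out the standard assumptions on learning rates and continued exploration that are made in~\cite[Theorem~2]{tcirl}.

\begin{theorem}[Policy Convergence]
\label{thm:policy}
In the setting of Theorem~\ref{thm:recovery}, let each learning rate lie in $[0,1]$ and be fixed before the next state is drawn.
Suppose that, almost surely, the updates made under $\finalhyp$ satisfy~\eqref{eq:rates} at every nonterminal pair of $\mdp_{\finalhyp}$.
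Then, almost surely, $\hat Q$ converges to the optimal Q-function of $\mdp_{\finalhyp}$, and from some time on its greedy policies are optimal for the NMDP among all history-dependent policies.
\end{theorem}

\begin{proof}
Fix a correct DFA $\hyp$.
Along a trajectory of the NMDP, let $z_t$ pair $s_t$ with the state that $\hyp$ reaches on $L(\xi_t)$, and let $r_t=R(s_t,a_t,s_{t+1})$.
Given the past and $a_t$, the pair $(r_t,z_{t+1})$ has the law that $\mdp_{\hyp}$ prescribes at $(z_t,a_t)$.
Before termination this follows from correctness, and afterwards the two kernels agree.

The event that $\hyp_k$ is the first correct hypothesis and equals $\hyp$ is decided before episode $k$.
If it has positive probability, conditioning on it therefore preserves the law of each later step, and Fact~\ref{fact:qlearning} gives $\hat Q\to Q^*$.
By Theorem~\ref{thm:recovery}, these countably many events, indexed by $k$ and $\hyp$, have total probability $1$.

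Under any policy of the NMDP, \eqref{eq:bellman} gives $\Ex[r_t]=\Ex[Q^*(z_t,a_t)-\gamma V^*(z_{t+1})]$.
Multiplying by $\gamma^t$ and summing yields
\[
\Ex\sum_{t\ge0}\gamma^t r_t
=\Ex\bigl[V^*(z_0)\bigr]-\sum_{t\ge0}\gamma^t\,\Ex\bigl[V^*(z_t)-Q^*(z_t,a_t)\bigr].
\]
The first term on the right does not depend on the policy.
The subtracted terms are nonnegative and vanish for a policy that is greedy for $Q^*$, so every such policy is optimal.
Since the table is finite and converges to $Q^*$, eventually every action that is greedy for $\hat Q$ is greedy for $Q^*$.
\qed
\end{proof}

\section{Decaying Exploration}
\label{sec:decay}

The events $E_k$ are disjoint for every exploration schedule.
This lets us drop the positive lower bound on $\varepsilon$.

\begin{proposition}[Recovery With Decaying Exploration]
\label{prop:decay}
Suppose that Assumptions~\ref{asm:phases} and~\ref{asm:markers} hold and that the episode limit is at least $m^*$.
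Let $\varepsilon\ge\varepsilon_k$ throughout episode $k$, for constants $\varepsilon_k\in(0,1]$ with $\sum_k\varepsilon_k^{m^*}=\infty$.
Then, almost surely, the hypotheses are eventually equal to a single correct DFA.
\end{proposition}

\begin{proof}
Let $c(\xi)$ be the value of $p(\xi)$ for $\epsmin=1$.
For $\xi\in W$, we now have $\Pr(E_k)\ge c(\xi)\,\varepsilon_k^{m^*}\Pr(\xi\text{ refutes }\hyp_k)$.
Summing as in the proof of Theorem~\ref{thm:recovery} gives
\[
\sum_{k\ge1}\varepsilon_k^{m^*}\Pr(\hyp_k\text{ is wrong})\le\sum_{\xi\in W}\frac{1}{c(\xi)}<\infty.
\]
Each probability on the left is at least the probability that all hypotheses are wrong, which must therefore be $0$.
By Lemma~\ref{lem:refutation}, the first correct hypothesis is final.
\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We proved exact recovery for TCIRL by following one witness through the whole of training.
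A witness exposes an error at most once, so in expectation it refutes the current hypothesis in only finitely many episodes.
This gives stabilization and correctness together with a bound on the recovery time, and policy convergence follows from Q-learning and the Bellman equation.

\paragraph{Limitations and future work.}
The bound on $\Ex[\tau]$ is in general exponential in $m^*$, because it credits only exploratory actions and treats the witnesses separately.
It does not explain the fast recovery in the experiments of~\cite{tcirl}.
A sharper analysis could use the fact that many witnesses refute the same hypothesis.

\end{document}
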